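# Optimal Fixed Features in the Polynomial Scaling Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with a frozen first layer is a linear model whose accuracy depends on the $p$ frozen weight vectors. For independent uniform weights and covariates on the sphere in $\mathbb R^d$, Hu, Lu and Misiakiewicz computed the test error of ridge regression when $p$ and the sample size $n$ are polynomial in $d$. We study the optimum over *all* weights and *all* rules for training the second layer.

Let $N_\ell$ be the dimension of the degree-$\ell$ spherical harmonics, and let $\mu_k$ be the Hermite coefficients of the activation. Our exact results concern activations that have the parity of $\ell$ up to an affine term, such as ReLU and GELU for even $\ell$ and tanh for odd $\ell$. When $d^s\ll p\ll d^{s+1}$ and $s\ge\ell$, the least mean squared error with which $p$ fixed neurons approximate these harmonics is
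$$(1+o(1))\,\frac{N_\ell}{p}\sum_{k>2s-\ell}\frac{\mu_k^2}{\mu_\ell^2}.$$
Independent weights give the same expression with the sum over $k>s$. At the critical scaling $p\asymp n\asymp d^\ell$ we find the optimal test error, at every width if $\ell\le2$ and above an explicit multiple of $N_\ell$ otherwise. Weights built from error-correcting codes attain it, and independent weights do not. We also show that no first layer chosen without the labels reaches the Bayes error at this sample size unless $p/n\to\infty$. The lower bounds come from one trace inequality for Schur products. They require no separation of the weights and no bound on the coefficients.

## 1 Introduction

Suppose we observe $y_i=f_*(x_i)+\varepsilon_i$ for $i\le n$, with $x_i$ independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. We fix unit vectors $W=(w_1,\dots,w_p)$ and an activation $\sigma$, and look for a predictor in
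$$\mathcal F(W)=\Big\{x\mapsto\sum_{j\le p}a_j\,\sigma(\langle w_j,x\rangle):a\in\mathbb R^p\Big\}.\tag{1}$$
Drawing the $w_j$ independently gives the random feature model of Rahimi and Recht [RR07].

Hu, Lu and Misiakiewicz [HLM24] determined the test error of ridge regression in this model when $p$ and $n$ grow as powers of $d$. They wanted to know how large $p$ must be, relative to $n$, for the error to be optimal. They found that $p/n\to\infty$ suffices to match infinite width, while a bounded ratio can fall short.

This conclusion concerns one way of choosing $W$ and one way of choosing $a$. Independent sampling is a Monte Carlo method, and orthogonal, quasi-Monte Carlo, quadrature-based and data-adapted weights have all been proposed to improve on it. The general obstruction known in high dimension is a dimension count: $p$ functions capture at most a fraction $p/N_\ell$ of the degree-$\ell$ harmonics. It says nothing once $p\ge N_\ell$. Two questions therefore remain.

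1. What is the smallest error that $p$ fixed neurons can achieve, and which weights achieve it?
2. Is the need for $p\gg n$ caused by random sampling, or by the model (1) itself?

### 1.1 Summary of the optimal errors in the polynomial scaling

The following statements are for activations that have the parity of $\ell$ up to an affine term. For other activations satisfying Assumption 1 below, the lower bounds still hold and the constructions need twice as many neurons.

**Wide regime, $d^s\ll p\ll d^{s+1}$.** No choice of weights improves on the Monte Carlo order $N_\ell/p$, and we find the best constant. Independent weights can cancel the components of $\sigma$ up to degree $s$. Optimal weights cancel them up to degree $2s-\ell$, and no weights do better. One configuration is optimal for all these activations and degrees at once.

**Critical regime, $p\asymp d^\ell$.** Put $S=\sum_{k>\ell}\mu_k^2/\mu_\ell^2$ and $\theta=Sc/(1-c)$. The width needed to capture a fraction $c$ of the degree-$\ell$ harmonics is described by
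$$p/N_\ell\approx\theta+c\,(1-\theta/b)_+ .$$
Independent weights correspond to $b=\infty$, and no weights beat $b=1$. Codes achieve $b=1$ for $\ell\le2$, $b=3/2$ for $\ell=3$, and $b=\ell!$ in general. So codes beat independent weights at every $c$, and in every degree they are exactly optimal once $c$ is close enough to $1$.

**Test error.** When the weights are independent of the data, the fraction of the degree-$\ell$ signal that can be learned is the product of two numbers. One is the fraction that the samples reveal, and the other is the fraction that the weights capture. Even if $W$ may depend on the covariates, a gap to the Bayes error remains at every bounded ratio $p/n$.

### 1.2 Related work

The test error for independent weights was computed in [MM22] for $p\asymp n\asymp d$, and in [GMMM21, MMM22, HLM24] in the polynomial scaling. See [DLM24] for non-asymptotic formulas and [Mis22, XHM+22] for infinite width. The formulas for independent weights that we use for comparison belong to this line of work.

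Structured features [ASYM16, YSC+16, DDR17] have mostly been analyzed through upper bounds on the error in approximating a kernel. Bach [Bac17] optimized the law from which independent weights are drawn. In fixed dimension, deterministic weights are known to give optimal approximation rates; see [LMX26] and its references, and [MX25] for a saturation bound for quasi-uniform weights. These results do not identify constants as $d\to\infty$. Lower bounds for arbitrary fixed features in high dimension rest on dimension counting [Bar93, YS19, HSSV21]. To our knowledge, no sharp lower bound for arbitrary $W$ was known when $p\ge N_\ell$.

Our trace inequality extends Vybíral's strengthening of the Schur product theorem [Vyb20], which is its rank-one case. That result, and its version for sums of squares, give lower bounds for computing a single integral [HKNV21, KV23]. Here the same $p$ nodes must serve about $d^\ell$ targets at once. The extension follows from a classical inequality of Choi [Cho74].

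The constructions borrow several ideas. Kuperberg [Kup06] thinned cubature rules with convolution structure using BCH codes. Dillon [Dil25] constructed signed spherical designs of optimal order. We need, in addition, nearly equal cubature weights and nearly orthogonal nodes, and we obtain them by Richardson extrapolation. Placing small frames on almost disjoint supports follows [DeV07, FMT12]. We select subframes with the determinantal measure of [DLM20]. The advantage of subsets of structured frames over independent vectors was observed in [HZG17].

### 1.3 Notations

Limits are taken as $d\to\infty$ unless stated otherwise, and $a\ll b$ means $a/b\to0$. We write $A\circ B$ for the entrywise (Schur) product, $A^{\circ k}$ for the entrywise power, and $\preceq$ for the positive semidefinite order. A correlation matrix is a real positive semidefinite matrix with unit diagonal. The orthogonal projection onto a subspace $E$ is $\mathsf P_E$.

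## 2 Main Results

### 2.1 Harmonic decomposition on the sphere

We refer to [DX13] for background. Norms and distances of functions are taken in $L^2$ of the uniform probability measure on the sphere of radius $\sqrt d$. Let $V_k$ be the space of spherical harmonics of degree $k$, with projection $\mathsf P_k$, orthonormal basis $(Y_{k\alpha})$, and dimension $N_k=(1+o(1))d^k/k!$. We write $V_{<\ell}=\bigoplus_{k<\ell}V_k$ and $N_{<\ell}=\dim V_{<\ell}$. For a unit vector $w$, $Y(w)$ means $Y(\sqrt d\,w)$.

The Gegenbauer polynomial $Q_k$, normalized by $Q_k(1)=1$, satisfies
$$\sum_\alpha Y_{k\alpha}(w)Y_{k\alpha}(w')=N_kQ_k(\langle w,w'\rangle).\tag{2}$$
In particular $Q_k^W=(Q_k(\langle w_i,w_j\rangle))_{ij}$ is positive semidefinite. A neuron expands as
$$\sigma(\langle w,x\rangle)=\sum_k\mu_{d,k}N_k^{-1/2}\sum_\alpha Y_{k\alpha}(w)Y_{k\alpha}(x).\tag{3}$$

Let $\mu_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and put $\mu_{>k}^2=\sum_{j>k}\mu_j^2$. If $\sigma$ has polynomial growth, dominated convergence gives $\mu_{d,k}\to\mu_k$ and $\sum_k\mu_{d,k}^2\to\sum_k\mu_k^2$. Hence the coefficient sequences converge in $\ell^2$.

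Let $\Pi_W$ be the projection onto $\mathcal F(W)$. The approximation error in degree $k$ and its optimal value are
$$\mathcal A_k(W)=\frac1{N_k}\sum_\alpha\operatorname{dist}(Y_{k\alpha},\mathcal F(W))^2=1-\frac{\operatorname{Tr}(\mathsf P_k\Pi_W)}{N_k},\qquad \mathcal A_k^*(p)=\inf_W\mathcal A_k(W).$$
The infimum runs over all families of at most $p$ unit vectors.

### 2.2 Assumptions

Fix an integer $\ell\ge1$.

**Assumption 1 (Activation).** The function $\sigma$ is measurable with polynomial growth, and $\mu_k\ne0$ for every $k\equiv\ell\pmod 2$.

We call $\sigma$ *symmetric* if, in addition, $\sigma(t)-(-1)^\ell\sigma(-t)$ is affine.

ReLU, softplus and GELU are symmetric for even $\ell$. Tanh, erf and the logistic sigmoid are symmetric for odd $\ell$. To check Assumption 1, take $i=2$ for the first group and $i=1$ for the second. In each case $\sigma^{(i)}$ has a positive Fourier transform $\nu$. For $k\ge i$ of the parity of $i$, $\mu_k$ is then a nonzero multiple of $\int\omega^{k-i}e^{-\omega^2/2}\nu(\omega)\,d\omega>0$. In the first group $\mu_0>0$ as well.

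For $s\ge\ell$ define
$$S_{\ell,s}=\mu_\ell^{-2}\sum_{j\ge s+1-\ell}\mu_{\ell+2j}^2,\qquad S=S_{\ell,\ell}.$$
If $\sigma$ is symmetric, then $S_{\ell,s}=\mu^2_{>2s-\ell}/\mu_\ell^2$.

The next assumption is used only for the test error. It is a Gaussian version of the random target of [HLM24].

**Assumption 2 (Target and noise).** The coefficients $\langle f_*,Y_{k\alpha}\rangle$ are independent $\mathsf N(0,F_k^2/N_k)$ variables. The $F_k$ do not depend on $d$, $\sum_kF_k^2<\infty$, and $F_\ell>0$. If $k<\ell$ and $\mu_k=0$, then $F_k=0$. The $\varepsilon_i$ are independent $\mathsf N(0,\rho^2)$ with $\rho>0$. The target, covariates and noise are independent.

We write $F_{>\ell}^2=\sum_{k>\ell}F_k^2$.

### 2.3 Statement of the main theorems

**Theorem 1 (Wide regime).** *Let Assumption 1 hold, let $s\ge\ell$ be an integer, and let $d^s\ll p\ll d^{s+1}$. Then*
$$(1-o(1))\,S_{\ell,s}\frac{N_\ell}p\le\mathcal A_\ell^*(p)\le(2+o(1))\,S_{\ell,s}\frac{N_\ell}p .$$
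*If $\sigma$ is symmetric, then*
$$\mathcal A_\ell^*(p)=(1+o(1))\,\frac{\mu^2_{>2s-\ell}}{\mu_\ell^2}\,\frac{N_\ell}{p},\tag{4}$$
*and this is attained by a sequence of weights that depends on neither $\sigma$ nor $\ell$.*

For comparison, independent uniform weights with $p=d^{\kappa+o(1)}$ and $s<\kappa<s+1$ give (4) with $\mu^2_{>s}$ in place of $\mu^2_{>2s-\ell}$; see Proposition 4.

**Definition 1.** For $a>0$, $b\in[1,\infty]$ and $\psi>0$, let $\mathsf c_b(\psi;a)$ be the solution $c\in(0,1)$ of
$$\psi=\theta+c\,(1-\theta/b)_+,\qquad\theta=\frac{ac}{1-c}.\tag{5}$$
Set $b_1=b_2=1$, $b_3=3/2$, and $b_\ell=\ell!$ for $\ell\ge4$.

For $\theta<b$ the right side of (5) equals $c+ac(1-c/b)/(1-c)$. It therefore increases continuously from $0$ to $\infty$ with $c$, and the solution is unique. Directly from (5),
$$\mathsf c_1(\psi;a)=\frac{\psi}{a+\max(\psi,1)},\qquad \mathsf c_b=\mathsf c_1\ \text{ if }\psi\ge b,\qquad \mathsf c_b>\mathsf c_\infty\ \text{ if }b<\infty .$$

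**Theorem 2 (Critical regime).** *Let Assumption 1 hold and let $p/N_\ell\to\psi\in(0,\infty)$. Then*
$$\liminf\mathcal A_\ell^*(p)\ge1-\mathsf c_1(\psi;S).$$
*If $\sigma$ is symmetric, then $\limsup\mathcal A_\ell^*(p)\le1-\mathsf c_{b_\ell}(\psi;S)$. The two bounds coincide if $\ell\le2$ or $\psi\ge b_\ell$. Without symmetry, the upper bound holds with $\psi/2$ in place of $\psi$.*

A *procedure of width $p$* selects at most $p$ unit weights $W$. It then outputs some $\hat f\in\mathcal F(W)$ by an arbitrary measurable, possibly randomized, rule. Its test error is $R=\mathbb E\|f_*-\hat f\|^2$. We call the procedure *oblivious* if $W$ is independent of the target and the data. We call it *unsupervised* if $W$ is a function of $x_1,\dots,x_n$ and independent randomness. Let $R^*(n,p)$ be the infimum of $R$ over oblivious procedures.

**Theorem 3 (Optimal test error).** *Let Assumptions 1 and 2 hold, with $p/N_\ell\to\psi_1$ and $n/N_\ell\to\psi_2$ in $(0,\infty)$. Put*
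$$e=\mathsf c_\infty\Big(\psi_2;\frac{F_{>\ell}^2+\rho^2}{F_\ell^2}\Big),\qquad\mathsf R(c)=F_{>\ell}^2+F_\ell^2\,(1-e\,c).$$
*The Bayes error, over predictors of any form, tends to $\mathsf R(1)$. Moreover:*

*(a) We have $\liminf R^*(n,p)\ge\mathsf R(\mathsf c_1(\psi_1;S))$. If $\sigma$ is symmetric, then $\limsup R^*(n,p)\le\mathsf R(\mathsf c_{b_\ell}(\psi_1;S))$. If in addition $\ell\le2$ or $\psi_1\ge b_\ell$, then*
$$R^*(n,p)\to F_{>\ell}^2+F_\ell^2\Big(1-\frac{e\,\psi_1}{S+\max(\psi_1,1)}\Big).$$

*(b) For symmetric $\sigma$ and independent uniform weights, the error of the best training rule tends to $\mathsf R(\mathsf c_\infty(\psi_1;S))$. This is strictly larger than $\limsup R^*(n,p)$.*

*(c) Every sequence of unsupervised procedures satisfies*
$$\liminf R\ge\mathsf R(1)+F_\ell^2\,\frac{Se^2}{\psi_1+Se}.$$

### 2.4 Discussion

**The cost of independent sampling.** Let $\sigma$ be symmetric. To capture a fraction $c$, independent weights need $(\theta+c)N_\ell$ neurons. Any weights need at least $\max\{\theta,c(1+S)\}N_\ell$. So in the critical regime a good design always saves neurons, but it saves fewer than half of them.

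For ReLU and $\ell=2$ we have $S=\pi-3$, $\mu_4^2/\mu_2^2=1/12$ and $\mu_6^2/\mu_2^2=1/40$. This gives the following values of $\mathcal A_2$.

| Width | Independent weights | Optimal weights |
|---|---|---|
| $p=N_2\approx d^2/2$ | $0.312$ | $\frac{\pi-3}{\pi-2}\approx0.124$ |
| $p=d^\kappa,\ 2<\kappa<3$ | $0.142\,N_2/p$ | $0.142\,N_2/p$ |
| $p=d^\kappa,\ 3<\kappa<4$ | $0.142\,N_2/p$ | $0.058\,N_2/p$ |
| $p=d^\kappa,\ 4<\kappa<5$ | $0.058\,N_2/p$ | $0.033\,N_2/p$ |

For erf the Hermite coefficients decay geometrically, so the gain in (4) grows exponentially with $s$.

**The optimal training rule.** The best rule first runs kernel ridge regression with the covariance kernel of $f_*$ and ridge $\rho^2$. It then projects the result onto $\mathcal F(W)$. Ridge regression on the features is one admissible rule, so Theorem 3(b) bounds its error from below for every ridge parameter.

**Fixed targets.** Apply a uniformly random rotation to $W$. By Schur's lemma, every unit $Y\in V_\ell$ then has expected squared distance $\mathcal A_\ell(W)$ from the network class. Hence $\mathcal A_\ell^*(p)$ is also the minimax approximation error over randomized first layers.

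Similarly, the optimal rule is linear and rotation equivariant. With rotated weights, its expected error depends only on the norms $\|\mathsf P_kf_*\|$ and the noise variance. So the upper bound in Theorem 3(a) holds for every fixed target with $\|\mathsf P_kf_*\|=F_k$.

**Neural tangent models.** Let $\sigma$ be Lipschitz, and linearize a network with $M$ neurons at arbitrary unit weights. For $u\perp w$, the feature $\langle u,x\rangle\sigma'(\langle w,x\rangle)$ is an $L^2$ limit of difference quotients of neurons. So, apart from $M$ radial derivatives, the tangent space is approximated by classes (1) of width $Md$. When $Md\asymp N_\ell$, those $M$ functions change $\mathcal A_\ell$ by at most $M/N_\ell\to0$. Thus the lower bound of Theorem 2 holds for every such linearization, with $p=Md$.

**What remains open.** We have not determined the exact optimum in three cases:

- $\ell\ge3$ with $\psi<b_\ell$;
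- the transitions $p\asymp d^s$ with $s>\ell$;
- non-symmetric activations.

We also do not know whether Theorem 3(c) is attained. As in [HLM24], all neurons share one activation and have unit weights. The norm constraint is vacuous for ReLU, but neuron-dependent biases are not covered.

## 3 A Trace Inequality for Schur Products

Every neuron adds unwanted high-degree components to the network. The next two lemmas limit how far these components can cancel each other.

**Lemma 1.** *If $A\succ0$ and $C$ is a correlation matrix, both $p\times p$, then*
$$\operatorname{Tr}\big[A\,(A\circ C\circ C)^{-1}\big]\le p .$$

*Proof.* Put $B=A\circ C$. Then $B\succeq\lambda_{\min}(A)\,I\circ C\succ0$, and likewise $B\circ C\succ0$. By the Schur product theorem,
$$\begin{pmatrix}B\circ C&I\\I&B^{-1}\circ C\end{pmatrix}=\begin{pmatrix}B&I\\I&B^{-1}\end{pmatrix}\circ\begin{pmatrix}C&C\\C&C\end{pmatrix}\succeq0 .$$
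Taking a Schur complement gives $(B\circ C)^{-1}\preceq B^{-1}\circ C$, a case of Choi's inequality. Therefore
$$\operatorname{Tr}[A(B\circ C)^{-1}]\le\sum_{i,j}A_{ij}C_{ij}(B^{-1})_{ij}=\operatorname{Tr}(BB^{-1})=p.\qquad\square$$

**Lemma 2.** *Let $g_1,\dots,g_p$ be vectors in a real Hilbert space with Gram matrix $U$, and let $\Pi$ project onto their span. Let $V$ be a finite-dimensional subspace, and let $A$ be the Gram matrix of the vectors $\mathsf P_Vg_j$. Suppose that*
$$U\succeq(1-\epsilon)A+\beta\sum_j\pi_j\,A\circ C_j\circ C_j,\tag{6}$$
*where $0\le\epsilon<1$, $\beta>0$, $(\pi_j)$ is a finite probability vector, and the $C_j$ are correlation matrices. Then every subspace $E\subseteq V$ satisfies*
$$\operatorname{Tr}(\mathsf P_E\Pi)\le\frac{rp}{(1-\epsilon)p+\beta r},\qquad r=\min(\dim E,p).\tag{7}$$

*Proof.* Define $L:\mathbb R^p\to V$ by $La=\sum_ja_j\mathsf P_Vg_j$, so that $L^*L=A$. For $\eta>0$ put
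$$T=\sum_j\pi_j\,(A+\eta I)\circ C_j\circ C_j,\qquad\Lambda=LT^{-1}L^*.$$
The matrix inverse is operator convex. Lemma 1 therefore gives
$$\operatorname{Tr}\Lambda\le\operatorname{Tr}[(A+\eta I)T^{-1}]\le p.$$
Also $\operatorname{rank}\Lambda\le p$.

By (6), $U+\beta\eta I\succeq(1-\epsilon)L^*L+\beta T$. Hence
$$L(U+\beta\eta I)^{-1}L^*\preceq L\big((1-\epsilon)L^*L+\beta T\big)^{-1}L^*=\phi(\Lambda),\qquad\phi(x)=\frac x{(1-\epsilon)x+\beta}.$$
The function $\phi$ is increasing and concave, with $\phi(0)=0$. The trace of $\mathsf P_E\phi(\Lambda)$ is at most the sum of the $r$ largest eigenvalues of $\phi(\Lambda)$. By Jensen's inequality, this sum is at most $r\phi(p/r)$, which is the right side of (7). As $\eta\downarrow0$, the operator $L(U+\beta\eta I)^{-1}L^*$ tends to $\mathsf P_V\Pi\mathsf P_V$. $\square$

The mechanism is easiest to see for standard Gaussian covariates. Let $C=(\langle w_i,w_j\rangle)$, and let $V$ be the space of Hermite polynomials of degree $\ell$. Then $U=\sum_k\mu_k^2C^{\circ k}$ and $A=\mu_\ell^2C^{\circ\ell}$. The term of degree $\ell+2j$ in $U$ is a multiple of $A\circ C^{\circ j}\circ C^{\circ j}$, so (6) holds with $\epsilon=0$. For every $d$, $p$ and $W$, the average approximation error on $V$ is thus at least $S\dim V/(p+S\dim V)$.

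On the sphere $\epsilon$ is positive, and its size produces the cutoff $2s-\ell$ in (4).

## 4 Proof of Theorems 1–3

### 4.1 Outline of the proof

We deduce the theorems from four propositions, which are proved in Appendices A–D. The first transfers Lemma 2 to the sphere.

**Proposition 1.** *Let Assumption 1 hold, and fix integers $s\ge\ell$ and $J\ge s+1-\ell$. There are sequences*
$$0\le\epsilon=O(d^{\ell-s-1}),\qquad\beta\to\mu_\ell^{-2}\sum_{j=s+1-\ell}^J\mu^2_{\ell+2j}$$
*such that, for large $d$, (7) holds with $\Pi=\Pi_W$ for every $p$, every $W$ with at most $p$ weights, and every subspace $E\subseteq V_\ell$.*

The next two provide the weights.

**Proposition 2.** *Let $s\ge1$ and $d^s\ll p\ll d^{s+1}$. There are at most $p$ unit vectors $w_j$ and real numbers $\omega_j$ such that:*

*(i) $\sum_j\omega_jH(w_j)$ is the spherical average of $H$, for every even polynomial $H$ of degree at most $2s$;*

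*(ii) $\sum_j\omega_j^2\le(1+o(1))/p$;*

*(iii) $\sum_{i\ne j}|\omega_i\omega_j|\,\big(|\langle w_i,w_j\rangle|+d^{-1/2}\big)^{2s+2}=o(1/p)$.*

**Proposition 3.** *Let $\sigma$ be symmetric, $c\in(0,1)$, $\theta=Sc/(1-c)$ and $\delta>0$. For all large $d$ there is a family $W$ of at most $[\theta+c(1-\theta/b_\ell)_++\delta]N_\ell$ unit vectors with $\mathcal A_\ell(W)\le1-c+\delta$.*

The last one records the known behavior of independent points.

**Proposition 4.** *Let $W$ consist of $p$ independent uniform unit vectors. Let the nonnegative sequences $(\gamma_{d,k})_k$ converge in $\ell^1$ to $(\gamma_k)_k$, and let $\lambda\ge0$. Put $\gamma_{>s}=\lambda+\sum_{k>s}\gamma_k$, and*
$$K=\lambda I+\sum_k\gamma_{d,k}Q_k^W,\qquad h_k=\frac1{N_k}\operatorname{Tr}(\gamma_{d,k}Q_k^WK^{+})\in[0,1],$$
*where $K^+$ is the pseudoinverse.*

*(a) If $p=d^{\kappa+o(1)}$ with $s<\kappa<s+1$, and $\gamma_{>s}>0$, then $1-h_k=(1+o_{\mathbb P}(1))\,\gamma_{>s}N_k/(\gamma_kp)$ for each $k\le s$ with $\gamma_k>0$.*

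*(b) If $p/N_\ell\to\psi\in(0,\infty)$ and $\gamma_\ell,\gamma_{>\ell}>0$, then $h_\ell\to\mathsf c_\infty(\psi;\gamma_{>\ell}/\gamma_\ell)$ in probability.*

By (2) and (3), the Gram matrix of the neurons is $U=\sum_k\mu_{d,k}^2Q_k^W$. So for $\gamma_{d,k}=\mu_{d,k}^2$ and $\lambda=0$ we have $h_k=1-\mathcal A_k(W)$.

### 4.2 The approximation error

**Lower bounds.** Apply Proposition 1 with $E=V_\ell$. In Theorem 1 we have $p\gg N_\ell$, so $r=N_\ell$ and
$$\mathcal A_\ell(W)\ge\frac{\beta N_\ell-\epsilon p}{(1-\epsilon)p+\beta N_\ell}.$$
Since $p\ll d^{s+1}$, we have $\epsilon p=o(N_\ell)$. The right side is therefore $(1+o(1))\beta N_\ell/p$. Now let $J\to\infty$.

In Theorem 2 take $s=\ell$. Then $r/N_\ell\to\min(1,\psi)$. Letting $d\to\infty$ and then $J\to\infty$ in (7) gives
$$\limsup\,(1-\mathcal A_\ell^*(p))\le\frac{\psi\min(1,\psi)}{\psi+S\min(1,\psi)}=\mathsf c_1(\psi;S).$$

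**Reduction to an even or odd activation.** Put $\sigma_\pm(t)=\frac12\big(\sigma(t)\pm(-1)^\ell\sigma(-t)\big)$. The activation $\sigma_+$ is symmetric and has the same constants $S_{\ell,s}$ as $\sigma$. A $\sigma_+$-neuron is a combination of two $\sigma$-neurons, with weights $\pm w$. So the upper bounds for general $\sigma$ follow from those for $\sigma_+$ at width $\lfloor p/2\rfloor$.

If $\sigma$ is symmetric, then $\sigma_-$ is linear or constant. In that case every function $\sigma_-(\langle w,\cdot\rangle)$ lies in the span of the $2d$ neurons whose weights are the signed coordinate vectors. In Theorem 1 we have $2d=o(p)$, so we may add these neurons and assume $\sigma=\sigma_+$.

**Upper bound in Theorem 1.** Take $(w_j,\omega_j)$ from Proposition 2. For $Y\in V_\ell$ set
$$f_Y=\frac{\sqrt{N_\ell}}{\mu_{d,\ell}}\sum_j\omega_jY(w_j)\,\sigma(\langle w_j,\cdot\rangle).$$
By (3),
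$$\langle f_Y,Y_{k\alpha}\rangle=\frac{\mu_{d,k}}{\mu_{d,\ell}}\sqrt{\frac{N_\ell}{N_k}}\sum_j\omega_jY(w_j)Y_{k\alpha}(w_j).$$
This vanishes if $k\not\equiv\ell\pmod 2$, because then $\mu_{d,k}=0$. If $k\equiv\ell$ and $k\le2s-\ell$, it equals $\langle Y,Y_{k\alpha}\rangle$ by (i). Averaging over an orthonormal basis of $V_\ell$ and using (2), we get
$$\mathcal A_\ell(W)\le N_\ell\sum_{k\ge2s+2-\ell}\frac{\mu_{d,k}^2}{\mu_{d,\ell}^2}\sum_{i,j}\omega_i\omega_j\,(Q_\ell Q_k)(\langle w_i,w_j\rangle).\tag{8}$$

Laplace's formula states that $Q_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,u)^k$, where $u$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min(1,|t|+|u|)$. Hence, for each fixed $k_0$,
$$\sup_{k\ge k_0}|Q_k(t)|=O\big((|t|+d^{-1/2})^{k_0}\big)$$
uniformly in $t\in[-1,1]$.

By (iii), the terms $i\ne j$ in the inner sum of (8) total $o(1/p)$, uniformly in $k$. By (ii), the terms $i=j$ total at most $(1+o(1))/p$. Thus $\mathcal A_\ell(W)\le(1+o(1))S_{\ell,s}N_\ell/p$. The weights did not depend on $\sigma$ or $\ell$. This proves Theorem 1.

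**Upper bound in Theorem 2.** Take any $c<\mathsf c_{b_\ell}(\psi;S)$. For small $\delta$ and large $d$, the family in Proposition 3 has fewer than $p$ vectors. Let $\delta\downarrow0$ and $c\uparrow\mathsf c_{b_\ell}(\psi;S)$. $\square$

### 4.3 The test error

Let $Q_k^X$ be the Gegenbauer matrix of the unit vectors $x_i/\sqrt d$, and put $K=\rho^2I+\sum_kF_k^2Q_k^X$. Given the covariates, $y\sim\mathsf N(0,K)$, and the posterior mean of $f_*$ is
$$\bar f(x)=\sum_i(K^{-1}y)_i\sum_kF_k^2\,Q_k(\langle x,x_i\rangle/d).$$
By (2),
$$\mathbb E\|\mathsf P_k\bar f\|^2=F_k^2e_k,\qquad e_k:=\frac1{N_k}\mathbb E\operatorname{Tr}(F_k^2Q_k^XK^{-1}).$$
The Bayes error is therefore $R_{\rm Bayes}=\sum_kF_k^2(1-e_k)$. The numbers $e_k$ behave as follows.

- For $k>\ell$, we have $e_k\le n/N_k\le n/N_{\ell+1}\to0$.
- By Proposition 4(b), $e_\ell\to e$.
- For $k<\ell$ with $F_k>0$, we have $e_k\to1$. Indeed, $F_k^2(1-e_k)$ is an expected posterior variance, so it does not increase with $n$. Proposition 4(a) applies to the first $\lceil d^{\ell-1/2}\rceil$ samples.

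Thus $R_{\rm Bayes}\to\mathsf R(1)$. By the orthogonality property of conditional expectations, every procedure satisfies
$$R=R_{\rm Bayes}+\mathbb E\|\bar f-\hat f\|^2\ge R_{\rm Bayes}+\mathbb E\operatorname{dist}(\bar f,\mathcal F(W))^2,\tag{9}$$
with equality for $\hat f=\Pi_W\bar f$.

**Parts (a) and (b).** The law of $\bar f$ is rotation invariant. By Schur's lemma, its covariance operator is $\sum_k(F_k^2e_k/N_k)\mathsf P_k$. For oblivious $W$, the best rule therefore has error exactly
$$R_{\rm Bayes}+\sum_kF_k^2\,e_k\,\mathbb E\mathcal A_k(W).\tag{10}$$
Keeping only the term $k=\ell$ and applying Theorem 2 gives the lower bound in (a).

For the upper bound, the terms $k>\ell$ in (10) total $o(1)$. Reserve $\lceil d^{\ell-1/2}\rceil=o(p)$ neurons for independent uniform weights. By Proposition 4(a) and Assumption 2, the terms $k<\ell$ then tend to zero. Choose the other weights by Theorem 2. Since adding neurons never increases any $\mathcal A_k$, this proves (a).

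If all the weights are independent and uniform, the terms $k\neq\ell$ vanish for the same reasons. Proposition 4(b) gives $\mathbb E\mathcal A_\ell(W)\to1-\mathsf c_\infty(\psi_1;S)$, which proves (b).

**Part (c).** Let $\Pi'$ project onto $\mathcal F(W)+V_{<\ell}$. Since $\mathbb E\|\mathsf P_{>\ell}\bar f\|^2\to0$,
$$\mathbb E\operatorname{dist}(\bar f,\mathcal F(W))^2\ge\mathbb E\|(I-\Pi')\mathsf P_\ell\bar f\|^2-o(1).$$

Condition on the covariates and on $W$. The covariance of $\mathsf P_\ell\bar f$ is at most that of $\mathsf P_\ell f_*$. So it equals $(F_\ell^2/N_\ell)G$ for an operator $0\preceq G\preceq I$ on $V_\ell$, and $\mathbb E\operatorname{Tr}G=N_\ell e_\ell$. Write $G=\int_0^1\mathsf P_{E_u}\,du$, where $E_u$ is spanned by the eigenvectors with eigenvalue above $u$.

Use Proposition 1 with $s=\ell$. The right side of (7) increases with $r$, and $\Pi'-\Pi_W$ is a projection of rank at most $N_{<\ell}$. Hence
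$$\operatorname{Tr}[\mathsf P_{E_u}(I-\Pi')]\ge h(\dim E_u)-N_{<\ell},\qquad h(r)=r-\frac{rp}{(1-\epsilon)p+\beta r}.$$
The function $h$ is convex. Jensen's inequality, applied over $u$ and over the conditioning, gives
$$\mathbb E\|(I-\Pi')\mathsf P_\ell\bar f\|^2\ge\frac{F_\ell^2}{N_\ell}\big(h(N_\ell e_\ell)-N_{<\ell}\big).$$
As $d\to\infty$ and then $J\to\infty$, the right side tends to $F_\ell^2Se^2/(\psi_1+Se)$. With (9), this proves (c). $\square$

## Appendix A. Proof of Proposition 1

The Gegenbauer polynomials satisfy
$$t\,Q_k(t)=\frac{k+d-2}{2k+d-2}\,Q_{k+1}(t)+\frac k{2k+d-2}\,Q_{k-1}(t).$$
Read the two coefficients as the transition probabilities of a walk on the degrees. The coefficient of $Q_k$ in $t^{2j}Q_\ell(t)$ is then the probability of moving from $\ell$ to $k$ in $2j$ steps.

At bounded degree, a downward step has probability $O(1/d)$. So the coefficient tends to $1$ for $k=\ell+2j$ and to $0$ otherwise. For $k=\ell$ it is $O(d^{-j})$, since $j$ downward steps are needed.

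Put $j_0=s+1-\ell\ge1$ and expand
$$\sum_{j=j_0}^J\mu_{\ell+2j}^2\,t^{2j}Q_\ell(t)=\sum_k\alpha_{d,k}Q_k(t).$$
Only degrees $k\le\ell+2J$ of the parity of $\ell$ occur. We have $0\le\alpha_{d,\ell}=O(d^{-j_0})$, and every other $\alpha_{d,k}$ tends to $\mu_k^2$ or to $0$. For all these degrees $\mu_{d,k}^2\to\mu_k^2>0$. Hence there is a sequence $0\le\delta_d\to0$ with $(1-\delta_d)\alpha_{d,k}\le\mu_{d,k}^2$ for all $k\ne\ell$.

Let $W$ be arbitrary. Repeating weights if necessary, assume it has exactly $p$ of them. Put $C=(\langle w_i,w_j\rangle)$ and $A=\mu_{d,\ell}^2Q_\ell^W$. The matrix $A$ is the Gram matrix of the projections of the neurons onto $V_\ell$. Since every $Q_k^W$ is positive semidefinite,
$$(1-\delta_d)\sum_{j=j_0}^J\mu_{\ell+2j}^2\,Q_\ell^W\circ C^{\circ j}\circ C^{\circ j}\preceq U-A+\alpha_{d,\ell}Q_\ell^W .$$
This is (6) with $C_j=C^{\circ j}$, $\pi_j\propto\mu_{\ell+2j}^2$, and
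$$\epsilon=\frac{\alpha_{d,\ell}}{\mu_{d,\ell}^2},\qquad\beta=\frac{1-\delta_d}{\mu_{d,\ell}^2}\sum_{j=j_0}^J\mu_{\ell+2j}^2 .$$
Neither number depends on $p$ or $W$. Lemma 2 completes the proof. $\square$

## Appendix B. Codes and Cubature

### B.1 The codes

**Lemma 3 (classical).** *Fix $s\ge1$, and let $m$ be a sufficiently large power of $4$. There is a set $\mathcal C\subseteq\{\pm1\}^m$ of size $b_sm^s/s!$ such that:*

*(C1) $\sum_{v\in\mathcal C}\prod_{a\in I}v_a=0$ for every nonempty $I\subseteq[m]$ of even size at most $2s$;*

*(C2) $|\langle v,v'\rangle|\le2s\sqrt m$ for distinct $v,v'\in\mathcal C$.*

*Proof.* For $s\notin\{2,3\}$ take the dual BCH code. Its words are $\big((-1)^{\operatorname{tr}f(z)}\big)_{z\in\mathbb F_m}$, where $f$ ranges over the $m^s$ polynomials $\sum_{i=1}^sa_iz^{2i-1}$.

The sum in (C1) vanishes unless $\sum_{z\in I}z^k=0$ for all odd $k<2s$. Squaring extends these equations to all $1\le k\le2s$. A Vandermonde determinant then forces $I\subseteq\{0\}$, which is excluded. Property (C2) is the Weil–Carlitz–Uchiyama bound: for $f$ of odd degree, $|\sum_z(-1)^{\operatorname{tr}f(z)}|\le(\deg f-1)\sqrt m$ [MS77, Chapter 9].

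For $s=2,3$ we use two nonlinear codes, both closed under negation [MS77, Chapter 15; HSS99, Chapter 5].

- The Kerdock code has $m^2$ words, and any $5$ coordinates of a uniform word are independent uniform signs. Words with $v\neq\pm v'$ satisfy $|\langle v,v'\rangle|\le\sqrt m$.
- The Delsarte–Goethals code with $m^3/2$ words has the same properties with $7$ coordinates and the bound $2\sqrt m$.

Keep one word from each pair $\pm v$. This preserves the averages of all products of even length. $\square$

### B.2 Proof of Proposition 2

Fix an integer $R\ge2s$. We prove (i), (iii), and $\limsup p\sum_j\omega_j^2\le1+O(1/R)$, with a constant depending only on $s$. Letting $R$ grow slowly enough with $d$ then gives the proposition.

Let $m$ be the least power of $4$ with $m\ge Rd$, and take $\mathcal C$ from Lemma 3. Its size is $M=O(d^s)=o(p)$.

**Step 1. Batches of points.** For $r\le R$, an *$r$-batch* is built from a uniformly random injection $\iota:[d]\times[r]\to[m]$ and independent uniform signs $\eta_{a,i}$. It consists of the $M$ points $X_v\in\mathbb R^d$, $v\in\mathcal C$, with coordinates
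$$(X_v)_a=r^{-1/2}\sum_{i\le r}\eta_{a,i}\,v_{\iota(a,i)}.$$

Let $H$ be a homogeneous polynomial of degree $2s$. By (C1), for every choice of $\iota$ and $\eta$,
$$\frac1M\sum_vH(X_v)=\mathbb EH(Z_r),$$
where the coordinates of $Z_r$ are independent normalized sums of $r$ uniform signs.

The odd cumulants of such a coordinate vanish, and its cumulant of order $2i$ is a constant times $r^{1-i}$. By the moment–cumulant formula, $\mathbb EH(Z_r)$ is a polynomial in $1/r$ of degree at most $s-1$. Its constant term is $\mathbb EH(g)$, where $g\sim\mathsf N(0,I_d)$.

**Step 2. Extrapolation.** Let $\mathcal R=\{1,\dots,s-1\}\cup\{R\}$. Let $\lambda_r$ be the Lagrange coefficients for evaluating at $0$ from the $s$ nodes $1/r$, $r\in\mathcal R$. Then
$$\sum_{r\in\mathcal R}\lambda_r\,\mathbb EH(Z_r)=\mathbb EH(g).$$
The node $1/R$ is close to $0$, so $\lambda_R=1+O(1/R)$ and $\lambda_r=O(1/R)$ for $r<s$.

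Take $n_R=\lfloor(1-s/R)p/M\rfloor$ batches with parameter $R$. For each $r<s$, take $n_r=\lfloor p/(RM)\rfloor$ batches with parameter $r$. Choose all batches independently. Together they contain at most $p$ points.

To a point $X$ in an $r$-batch assign
$$w=\frac X{\|X\|},\qquad\omega=\frac{\lambda_r}{n_rM}\cdot\frac{\|X\|^{2s}}{\mathbb E\|g\|^{2s}}.$$
Step 3 shows that $X\neq0$ for all points, with high probability. An even polynomial of degree at most $2s$ agrees on the unit sphere with a homogeneous $H$ of degree $2s$. Its spherical average is $\mathbb EH(g)/\mathbb E\|g\|^{2s}$. This proves (i).

**Step 3. Norms and angles.** Let $X,X'$ be two of the points. Given the injections, $\langle X,X'\rangle$ is a sum of $d$ independent terms, each bounded by $R$. Its conditional mean is $0$ if the points lie in different batches. For $X_v$ and $X_{v'}$ in the same batch, the conditional mean is
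$$\frac1r\sum_{a,i}v_{\iota(a,i)}v'_{\iota(a,i)}.$$

This equals $d$ if $v=v'$. Otherwise the sum is a sample of size $rd$, drawn without replacement from a $\pm1$ population whose mean is $O(m^{-1/2})$ by (C2). Hoeffding's inequality holds both for independent sums and for sampling without replacement [Hoe63]. It follows that, for each fixed $q$ and for points with different labels,
$$\mathbb E\big|\|X\|^2-d\big|^q=O(d^{q/2}),\qquad\mathbb E|\langle X,X'\rangle|^q=O(d^{q/2}).\tag{11}$$

Since $p$ is polynomial in $d$, a union bound shows that all points satisfy $|\|X\|^2-d|\le d^{3/4}$ on an event of probability tending to one. On this event, $\omega=(1+o(1))\lambda_r/(n_rM)$ uniformly over the points. Hence
$$p\sum_j\omega_j^2=(1+o(1))\Big(\frac{\lambda_R^2}{1-s/R}+R\sum_{r<s}\lambda_r^2\Big)=1+O(1/R)+o(1).$$

On the same event, the $|\omega_j|$ are bounded by deterministic numbers with sum $O(1)$. By (11), the left side of (iii), restricted to this event, has expectation $O(d^{-s-1})=o(1/p)$. Markov's inequality gives a realization with all the required properties. $\square$

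## Appendix C. Proof of Proposition 3

We build a configuration in a fixed dimension and copy it onto many sets of coordinates. We let $d\to\infty$ first and $m\to\infty$ afterwards. The symbol $o_m$ refers to the second limit.

**Step 1. A tight frame in fixed dimension.** Put $b=\max(\theta,b_\ell)$. Take $\mathcal C$ from Lemma 3 with $s=\ell$, of size $M=b_\ell m^\ell/\ell!$. Let
$$m'=\lfloor m(b_\ell/b)^{1/\ell}\rfloor,\qquad D=\binom{m'}\ell.$$

Restrict the words to $m'$ uniformly chosen coordinates and normalize them. By (C2), Hoeffding's inequality and a union bound, some choice of coordinates gives unit vectors $w_1,\dots,w_M\in\mathbb R^{m'}$ with
$$\tau:=\max_{i\ne j}|\langle w_i,w_j\rangle|=O\big(\sqrt{(\log m)/m}\big).$$

Define $u_j\in\mathbb R^D$ by $u_{j,I}=\sqrt{\ell!}\prod_{a\in I}w_{j,a}$, for $\ell$-element sets $I\subseteq[m']$. The symmetric difference of two such sets has even size at most $2\ell$. So (C1) gives
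$$\sum_{j\le M}u_ju_j^{\mathsf T}=b'I_D,\qquad b'=\frac{\ell!\,M}{(m')^\ell}=b+o_m(1),\qquad\frac MD=b+o_m(1).\tag{12}$$

**Step 2. Choosing a subframe.** For $T\subseteq[M]$ put
$$\Sigma_T=\sum_{j\in T}u_ju_j^{\mathsf T},\qquad\Gamma(T)=D-S\operatorname{Tr}(SI+\Sigma_T)^{-1}.$$
Let $x=\theta/b\in(0,1]$. A determinant is affine in the coefficient of each rank-one summand. Hence, by (12),
$$\sum_Tx^{|T|}(1-x)^{M-|T|}\det(SI+\Sigma_T)=(S+xb')^D.$$

Draw $T$ with probability proportional to its term in this sum. Logarithmic differentiation in $S$ and in $x$ gives
$$\mathbb E\,\Gamma(T)=D\,\frac{xb'}{S+xb'},\qquad\mathbb E|T|=xM+(1-x)\,D\,\frac{xb'}{S+xb'}.$$
When $x=1$ we have $T=[M]$, and these formulas are immediate. Since $\theta/(S+\theta)=c$,
$$\frac{\mathbb E\,\Gamma(T)}D=c+o_m(1),\qquad\frac{\mathbb E|T|}D=\theta+c\,(1-\theta/b_\ell)_++o_m(1).\tag{13}$$

**Step 3. The contribution of one copy.** Place the vectors $(w_j)_{j\in T}$ on a set $B$ of $m'$ coordinates of $\mathbb R^d$. Let $W$ be any family containing them, and let $\Pi'$ project onto $\mathcal F(W)+V_{<\ell}$.

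For $|I|=\ell$, let $Y_I$ be the monomial $\prod_{a\in I}x_a$ divided by its norm, which tends to $1$. These functions are orthonormal elements of $V_\ell$. The functions $g_j=\mu_\ell^{-1}\mathsf P_{\ge\ell}\,\sigma(\langle w_j,\cdot\rangle)$ lie in the range of $\Pi'$. Use (2), (3), and the facts $|Q_k|\le1$ and $Q_k(t)\to t^k$. As $d\to\infty$,
$$\langle g_j,Y_I\rangle\to u_{j,I},\qquad\langle g_i,g_j\rangle\to\mathcal U_{ij}:=\sum_{k\ge\ell}\frac{\mu_k^2}{\mu_\ell^2}\langle w_i,w_j\rangle^k .$$

Let $u$ be the $|T|\times D$ matrix with rows $u_j$. For every $g$ in the range of $\Pi'$ we have $\|\Pi'Y\|^2\ge2\langle g,Y\rangle-\|g\|^2$. So for every $|T|\times D$ matrix $a$,
$$\sum_{I\subseteq B}\|\Pi'Y_I\|^2\ge2\operatorname{Tr}(a^{\mathsf T}u)-\operatorname{Tr}(a^{\mathsf T}\mathcal Ua)-o(1),\tag{14}$$
where the error does not depend on $B$ or on the rest of $W$.

Since $\sigma$ is symmetric, $\sum_{k>\ell}\mu_k^2/\mu_\ell^2=S$. We can therefore write
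$$\mathcal U=uu^{\mathsf T}+SI+H+\Delta.$$
Here $H$ is the Gram matrix of the entries of $w_j^{\otimes\ell}$ that have a repeated index, so its rank is $O(m^{\ell-1})$. The matrix $\Delta$ is the off-diagonal part of the terms $k>\ell$, so $\|\Delta\|_F\le SM\tau^{\ell+1}=o_m(\sqrt D)$.

If $H$ and $\Delta$ were zero, the choice $a_0=(uu^{\mathsf T}+SI)^{-1}u$ would make the two traces in (14) total exactly $\Gamma(T)$. We take instead $a=\mathsf P_{\ker H}\,a_0$, so that $Ha=0$. The operator norms of $u$, $a_0$ and $a$ are bounded uniformly in $m$ and $T$. The difference $a-a_0$ has rank $O(m^{\ell-1})$, so replacing $a_0$ by $a$ costs $O(m^{\ell-1})=o_m(D)$. Finally,
$$|\operatorname{Tr}(a^{\mathsf T}\Delta a)|\le\|\Delta\|_F\|aa^{\mathsf T}\|_F=o_m(D).$$
Uniformly in $T$ and $B$, we conclude that
$$\sum_{I\subseteq B}\|\Pi'Y_I\|^2\ge\Gamma(T)-o_m(D)-o(1).\tag{15}$$

**Step 4. Packing the copies.** Let $q$ be the largest prime at most $d/m'$. By the prime number theorem, $q=(1+o(1))d/m'$. Identify $m'q$ of the coordinates with $[m']\times\mathbb F_q$. Each polynomial $f$ over $\mathbb F_q$ of degree less than $\ell$ defines a block
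$$B_f=\{(a,f(a)):a\in[m']\}.$$

There are $q^\ell$ blocks. Two of them share at most $\ell-1$ coordinates, so no $\ell$-element set lies in two blocks. Moreover,
$$\lim_{d\to\infty}\frac{q^\ell D}{N_\ell}=\frac{\ell!\,D}{(m')^\ell}=1-o_m(1).$$

Assign a set $T$ to each block so that the empirical frequencies converge, as $d\to\infty$, to the law in Step 2. Let $W$ be the union of the resulting copies. By (13), its size is
$$\big[\theta+c(1-\theta/b_\ell)_++o_m(1)+o(1)\big]N_\ell.$$
Summing (15) over the blocks and using (13) again gives
$$\operatorname{Tr}(\mathsf P_\ell\Pi_W)\ge\operatorname{Tr}(\mathsf P_\ell\Pi')-N_{<\ell}\ge\big[c-o_m(1)-o(1)\big]N_\ell .$$
Choosing $m$ large in terms of $\delta$ proves the proposition. $\square$

## Appendix D. Proof of Proposition 4

Let $\Phi$ be the matrix with entries $Y_{k\alpha}(w_j)$, for $j\le p$ and $k\le s$. We use three known facts about independent uniform points, where $\delta>0$ is fixed. All limits are in probability.

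1. If $p\le d^{s+1-\delta}$, then $\sup_{k>s}\|Q_k^W-I\|_{\rm op}\to0$ [GMMM21, Proposition 3 and Eq. (55)].
2. If $p\ge d^{s+\delta}$, then $\|\Phi^{\mathsf T}\Phi/p-I\|_{\rm op}\to0$. This follows from the matrix Bernstein inequality; see [HLM24, Appendix D].
3. If $p/N_\ell\to\psi$, the empirical spectral distribution of $Q_\ell^W$ tends to the Marchenko–Pastur law $\nu_\psi$ with mean $1$ and ratio $\psi$ [LY22, Mis22].

**Part (a).** Let $\Xi$ be the diagonal matrix with entries $(\gamma_{d,k}/N_k)^{1/2}$. Then $K=\Phi\Xi^2\Phi^{\mathsf T}+B$, where $\|B-\gamma_{>s}I\|_{\rm op}\to0$ by fact 1. The number $1-h_k$ is the normalized trace of the degree-$k$ block of
$$I-\Xi\Phi^{\mathsf T}K^{-1}\Phi\Xi=(I+\Xi\Phi^{\mathsf T}B^{-1}\Phi\Xi)^{-1}.$$
By fact 2, this matrix lies between $(1\pm o_{\mathbb P}(1))(I+p\,\Xi^2/\gamma_{>s})^{-1}$ in the positive semidefinite order. Since $p\gamma_{d,k}/N_k\to\infty$, the claim follows.

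**Part (b).** Deleting the terms $k<\ell$ from $K$ changes the matrix
$$\gamma_{d,\ell}(Q_\ell^W)^{1/2}K^{-1}(Q_\ell^W)^{1/2}$$
by a matrix of rank at most $N_{<\ell}$ and norm at most one. So it changes $h_\ell$ by $o(1)$. With $a=\gamma_{>\ell}/\gamma_\ell$, facts 1 and 3 now give
$$h_\ell\to c:=\psi(1-az),\qquad z=\int\frac{\nu_\psi(dt)}{t+a}.$$
The Marchenko–Pastur equation $1/z=a+1/(1+\psi z)$ yields $c=\psi z/(1+\psi z)$. Therefore $\psi=c+a\psi z=c+ac/(1-c)$, which is (5) with $b=\infty$. $\square$
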